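\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\He}{^{\rm H}}

\begin{document}

\title{Hierarchically Block-Sparse Recovery Conditions:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
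\maketitle

\begin{abstract}
Lu, Wu, Xu, Wang and Poor stated an exact recovery condition (ERC) for hierarchical block orthogonal matching pursuit with prior support information (HiBOMP-P), together with a coherence condition that implies it. We prove this implication, with its constants unchanged, from one elementary lemma. The same lemma gives a coherence guarantee for the algorithm directly, without passing through an ERC. The ERC itself is false as printed: on a matrix with eight columns it holds at every step, yet recovery fails. We correct two of its terms, show that neither correction can be omitted, and prove the corrected ERC in a few lines.
\end{abstract}

\begin{IEEEkeywords}
Block coherence, exact recovery conditions, hierarchical sparsity, orthogonal matching pursuit, prior support information.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{G}{reedy} algorithms are a standard way to recover a sparse signal from few measurements. Their guarantees come down to one comparison: some correct candidate must correlate with the residual more strongly than every wrong one. This paper makes that comparison for hierarchically block-sparse signals when prior support information (PSI) is available.

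\emph{Compressed sensing (CS):} Let $\by=\bD\bx$, where $\bD\in\mathbb{C}^{M\times N}$ has unit-norm columns and coherence $\mu$. Tropp \cite{tropp} introduced the exact recovery condition (ERC) for orthogonal matching pursuit (OMP) and showed that it holds for $K$-sparse signals if $(2K-1)\mu<1$. Eldar \emph{et al.} \cite{eldar} extended both results to block-sparse signals.

\emph{CS with prior information:} Soussen \emph{et al.} \cite{soussen} gave an ERC for OMP started from a given index set. If that set has $g$ good and $\beta$ bad atoms, Herzet \emph{et al.} \cite{herzet13} obtained the sharp condition $(2K-g+\beta-1)\mu<1$.

\emph{Hierarchical CS with prior information:} In a hierarchically sparse signal, each nonzero block is itself sparse \cite{roth}. Lu \emph{et al.} \cite{lu} proposed a recursive algorithm, HiBOMP-P, for such signals. Their main result has two parts: an ERC $G_*+G_\circ<1$ \cite[Theorem 1]{lu}, and a coherence condition $\overline G_*+\overline G_\circ<1$ that implies it \cite[Theorem 2]{lu}. The two are combined over all modes in \cite[Theorem 3]{lu}. The derivation uses eight lemmas and bounds five matrix quantities one at a time.

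We ask \emph{how much of this derivation is needed}, and \emph{whether the printed conditions do guarantee recovery}. The answers are as follows.

\begin{enumerate}
\item One short lemma (\textbf{Lemma \ref{lem}}) gives all five bounds. It proves \cite[Theorem 2]{lu}, and hence the second assertion of \cite[Theorem 3]{lu}, with the original constants (\textbf{Theorem \ref{t2}(a)}).

\item The statement \cite[Theorem 1]{lu} and the first assertion of \cite[Theorem 3]{lu} are false, so they cannot be proved at their printed strength (\textbf{Section \ref{sec:ex}}). We prove them with two terms corrected (\textbf{Theorems \ref{t1}} and \textbf{\ref{t3}}).

\item The lemma also leads from coherence to correct selection directly (\textbf{Theorem \ref{t2}(b)}). The resulting condition is no more restrictive than the printed one whenever a cumulative coherence $\omega$ of the outside support is at most $1$.
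\end{enumerate}

The closest earlier argument is that of Herzet, Dr\'emeau and Soussen \cite[Lemmas 1 and 4]{herzet16}. It contains the single-column case of our lemma, deduced there from two lemmas of \cite{herzet13}, and applies it to the largest coefficient. Testing the largest coefficient is classical \cite{donoho}, and block versions appear in \cite{benhaim,fang}. Our proof of the lemma borrows the summation used in coherence bounds for null vectors \cite{gribonval} and applies it to the normal equations. It is related to the fact that Schur complements inherit diagonal dominance \cite{carlson}. \textbf{Theorem \ref{t1}} uses the pseudoinverse identity of \cite{tropp,eldar}, as do \cite{fang} and \cite{lu}. None of these results is assumed in our proofs.

\textbf{Section II} fixes the model, \textbf{Section III} states the results, and \textbf{Section IV} draws two consequences. The theorems are proved in \textbf{Section V}, the counterexamples are in \textbf{Section VI}, and \textbf{Section VII} concludes. The lemma is proved in the Appendix.

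\section{Preliminaries}

\subsection{Notation}

The columns of $\bD$ are divided into unit blocks of length $d$. Every index set $S$, including the support of $\bx$, is a union of unit blocks. We write $|S|$ for its number of columns and $\bD_S$ for the corresponding submatrix. The Euclidean and spectral norms are written $\|\cdot\|$, and $\dagger$ is the Moore--Penrose inverse.

For a vector or matrix $\bU$ with row blocks $\bU_{[j]}$, and a matrix $\bX$ with blocks $\bX_{[i,j]}$, put
\begin{gather*}
\|\bU\|_{2,1}=\sum_j\|\bU_{[j]}\|,\qquad
\|\bU\|_{2,\infty}=\max_j\|\bU_{[j]}\|,\\
\rho_c(\bX)=\max_j\sum_i\|\bX_{[i,j]}\|.
\end{gather*}
An empty maximum is $0$. The triangle inequality gives
\begin{equation}\label{eq:rho}
\|\bX\He\bz\|_{2,\infty}\le\rho_c(\bX)\|\bz\|_{2,\infty}.
\end{equation}

\subsection{Mathematical Formulation}

Let $N=N_1\cdots N_nd$. The whole index set is the block of mode $0$. Each block of mode $t-1$ is the \emph{parent} of $N_t$ equal blocks of mode $t$, its \emph{children}, and $\bx$ is nonzero on at most $k_t$ of them. The blocks of mode $n$ are the unit blocks. The PSI for mode $t$ includes an index set $\Theta^t$, which may contain both good and bad indices.

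\begin{definition}[Hierarchical coherence \cite{lu}]
Let $w\le N/2$ be a positive multiple of $d$. A \emph{$w$-group} is an index set with at most $w$ columns. The number $w\mu_w$ is the maximum of $\|\bD_S\He\bD_T\|$ over disjoint $w$-groups $S,T$. In mode $t$, the number $\nu_w$ is the largest modulus of an inner product between distinct columns of a $w$-group contained in one parent.
\end{definition}

The definition in \cite{lu} uses sets of exactly $w$ columns. Allowing smaller sets changes nothing, since they can be enlarged.

\subsection{Recovery Algorithm}

Consider one selection \emph{step} of HiBOMP-P, in mode $t$ and inside a given parent. Let $\Theta$ be the union of $\Theta^t$ and the unit blocks already selected. Let $\bP$ be the orthogonal projector onto ${\rm span}(\bD_\Theta)^\perp$.

The \emph{candidates} are the children not yet visited. A candidate is \emph{correct} if it meets the support of $\bx$ outside $\Theta$, and \emph{wrong} otherwise. Let $k\ge1$ be the number of correct candidates, written $k_t-\overline\alpha$ in \cite{lu}. The PSI may also place weights $\bx_{*\Delta}$ on a set $\Theta^{*\Delta}$ of zero positions in the correct candidates, disjoint from $\Theta$. The step picks a candidate $J$ that maximizes the score $\|\bD_J\He\br\|$, where
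\[
\br=\bP(\by+\bD_{\Theta^{*\Delta}}\bx_{*\Delta}).
\]
If $t<n$, the algorithm calls itself on $J$. If $t=n$, it adds $J$ to the selected set. The sparsity levels are known, so a call makes as many steps as it initially has correct candidates. The output is the least squares fit of $\by$ on the selected set together with $\Omega=\bigcup_t\Theta^t$.

\begin{table*}[t]
\centering
\caption{The four disjoint column submatrices of $\bP\bD$ at one step. Columns in $\Theta$ are omitted.}
\label{tab}
\begin{tabular}{clll}
\toprule
Matrix & Column blocks & Block width at most & Index set in \cite{lu}\\
\midrule
$\bA$ & support and weighted positions of each of the $k$ correct candidates & $p=d^*+d^{*\Delta}$ & $[\Xi^*\backslash\Theta,\Theta^{*\Delta}]$\\
$\bE$ & the rest of each correct candidate & $d^\Delta$ & $\Xi^\Delta\backslash\Theta$\\
$\bB$ & the wrong candidates & $\overline d$ & $\overline\Xi_{<i>}\backslash\Theta$\\
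$\bC$ & the remaining (outside) support, in at most $k_t^\circ-\gamma$ blocks & $q=d^\circ$ & $\Xi^\circ\backslash\Theta^\circ$\\
\bottomrule
\end{tabular}
\end{table*}

Table \ref{tab} defines $\bA,\bE,\bB,\bC$ and translates our notation into that of \cite{lu}. There $p,q,\overline d$ are positive multiples of $d$, $k_t^\circ$ is the outside block sparsity, and $\gamma\ge0$ counts its overlap with $\Theta$. We have
\[
\br=\bA\bu+\bC\bv,
\]
where $\bu\ne\mathbf0$ and $\bv$ collect the corresponding coefficients and weights. The $j$th correct candidate scores at least $\|\bA_{[j]}\He\br\|$, and the $j$th wrong one scores exactly $\|\bB_{[j]}\He\br\|$. Hence the step is correct whenever
\begin{equation}\label{eq:goal}
\|\bA\He\br\|_{2,\infty}>\|\bB\He\br\|_{2,\infty}.
\end{equation}

\section{Main Results}

\subsection{Useful Foundations}

For $w\in\{p,q\}$, define
\begin{align*}
m_w&=w\mu_w, & \lambda_w&=1-(w-1)\nu_w+m_w,\\
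h_w&=\lceil|\Theta|/w\rceil, & \eta_w&=\frac{\lambda_wm_w}{\lambda_w-h_wm_w}.
\end{align*}
In \cite{lu}, $|\Theta|$ is written $rd$. The inequalities
\begin{equation}\label{eq:hyp}
h_pm_p<\lambda_p,\qquad h_qm_q<\lambda_q
\end{equation}
are two of the three standing hypotheses of \cite[Theorem 2]{lu}.

We keep two conventions that are implicit in that theorem. First, the denominators in its conditions are positive; see \cite[Remark 6]{lu}. Second, $\Theta$ splits into $h_w$ disjoint $w$-groups within which the bound $\nu_w$ applies. The latter is used in \cite{lu} to bound the spectrum of $\bD_\Theta\He\bD_\Theta$. It is automatic if $w=d$, if $t=1$, or if $\nu_w$ is taken over all $w$-groups.

The lemma says that projecting out $\Theta$ only replaces $m_w$ by $\eta_w$ in the usual coherence estimates.

\begin{lemma}\label{lem}
Suppose that $h_wm_w<\lambda_w$. Let $S$ be a union of disjoint $w$-groups $S_j$ outside $\Theta$. Let $\bU$ be a matrix with matching row blocks, and put $\bR=\bP\bD_S\bU$. If $S_j$ lies in one parent, then
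\begin{equation}\label{eq:low}
\|\bD_{S_j}\He\bR\|\ge\lambda_w\|\bU_{[j]}\|-\eta_w\|\bU\|_{2,1}.
\end{equation}
If $T$ is disjoint from $S\cup\Theta$, then
\begin{equation}\label{eq:up}
\|\bD_T\He\bR\|\le\sqrt{\lceil|T|/w\rceil}\;\eta_w\|\bU\|_{2,1}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Exact Recovery Conditions}

We first write the two conditions of \cite{lu} without fractions. Let $\sigma$ be the least eigenvalue of $\bA\He\bA$, and put
\begin{gather*}
\rho=\rho_c(\bA^\dagger\bB),\qquad \tau=\|\bv\|_{2,\infty}/\|\bu\|_{2,\infty},\\
a=\rho_c(\bC\He\bA),\quad e=\rho_c(\bC\He\bE),\quad b=\rho_c(\bC\He\bB).
\end{gather*}
The definitions in \cite[Theorem 1]{lu} give
\[
G_*+G_\circ=\frac{\rho\sigma+b\tau}{\sigma-\tau\sqrt{a+e}},
\]
so the \emph{printed ERC} $G_*+G_\circ<1$ is
\begin{equation}\label{eq:P1}
(1-\rho)\sigma>\big(\sqrt{a+e}+b\big)\tau.
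\end{equation}
Next put
\begin{gather*}
c=\lceil\overline d/p\rceil,\qquad \delta=\lambda_p-k\eta_p,\\
\omega=(k_t^\circ-\gamma)\eta_q+\gamma m_q,\\
\overline a=\lceil p/q\rceil\omega,\quad
\overline e=\lceil d^\Delta/q\rceil\omega,\quad
\overline b=\lceil\overline d/q\rceil\omega.
\end{gather*}
Since $\eta_w=m_w+h_wm_w^2/(\lambda_w-h_wm_w)$, the five constants of \cite[Theorem 2]{lu} are exactly
\begin{gather*}
\delta_{\sigma_{\min}}=\delta,\qquad \delta_{p,\overline d}=ck\eta_p/\delta,\\
\delta_{q,p}=\overline a,\qquad \delta_{q,d^\Delta}=\overline e,\qquad \delta_{q,\overline d}=\overline b.
\end{gather*}
Substituting them for $\sigma,\rho,a,e,b$ turns $G_*+G_\circ$ into $\overline G_*+\overline G_\circ$. Thus the \emph{printed coherence condition} $\overline G_*+\overline G_\circ<1$ is
\begin{equation}\label{eq:P2}
\delta-ck\eta_p>\big(\sqrt{\overline a+\overline e}+\overline b\big)\tau.
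\end{equation}

Condition (\ref{eq:P1}) does not guarantee a correct step. It does once $\sigma$ and the square root are replaced as follows.

\begin{theorem}\label{t1}
Let $\kappa=\|\bA\He\bA\bu\|_{2,\infty}/\|\bu\|_{2,\infty}$. The step is correct if
\begin{equation}\label{eq:C1}
(1-\rho)\kappa>(a+b)\tau.
\end{equation}
\end{theorem}

\begin{remark}
The printed ERC implies (\ref{eq:C1}) if $\bv=\mathbf0$, and also if $\kappa\ge\sigma$ and $a\le1$. So \cite[Theorem 1]{lu} is valid in these cases. We have $\kappa\ge\sigma$ when the blocks of $\bu$ have equal norms, because
\[
\sigma\|\bu\|^2\le\bu\He\bA\He\bA\bu\le\kappa\|\bu\|_{2,1}\|\bu\|_{2,\infty}.
\]
If $\sigma>0$, then (\ref{eq:rho}) gives the bound $\kappa\ge1/\rho_c((\bA\He\bA)^{-1})$ for every $\bu$.
\end{remark}

Part (a) of the next theorem is \cite[Theorem 2]{lu}.

\begin{theorem}\label{t2}
Suppose that (\ref{eq:hyp}) holds.
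\begin{enumerate}
\item[(a)] Condition (\ref{eq:P2}) implies (\ref{eq:P1}).
\item[(b)] The step is correct if
\begin{equation}\label{eq:C2}
\delta-\sqrt c\,k\eta_p>\Big(\sqrt{\lceil p/q\rceil}+\sqrt{\lceil\overline d/q\rceil}\Big)\omega\tau.
\end{equation}
In particular, it is correct if (\ref{eq:P2}) holds and $\omega\le1$.
\end{enumerate}
\end{theorem}

The conditions for single steps combine into a recovery guarantee.

\begin{theorem}\label{t3}
Suppose that $\bD_{{\rm supp}(\bx)\cup\Omega}$ has full column rank. If every step satisfies (\ref{eq:C1}), or both (\ref{eq:hyp}) and (\ref{eq:C2}), then HiBOMP-P returns $\bx$.
\end{theorem}

\begin{remark}
The left side of (\ref{eq:P2}) is at most $1$, so (\ref{eq:P2}) itself forces $\omega<1$ when $\tau\ge1/2$. For a single step, the restriction $\omega\le1$ cannot simply be dropped (\textbf{Example \ref{ex2}}). We do not decide whether it can be dropped when (\ref{eq:P2}) is imposed on all steps at once.
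\end{remark}

\section{Further Discussions}

\subsection{Correct Selection Under Noise}

Let $\by=\bD\bx+\mathbf n$ with $\|\mathbf n\|\le\epsilon$. Then $\br$ gains the term $\bP\mathbf n$. The blocks of $\bA$ and $\bB$ have norms at most $\sqrt p$ and $\sqrt{\overline d}$, respectively. Hence the difference of the two sides of (\ref{eq:goal}) changes by at most $(\sqrt p+\sqrt{\overline d})\epsilon$. The proofs below bound this difference, so (\ref{eq:C1}) and (\ref{eq:C2}) still guarantee a correct step once $(\sqrt p+\sqrt{\overline d})\epsilon/\|\bu\|_{2,\infty}$ is added to their right sides.

\subsection{Optimal Hierarchical Structure}

If $k_1=\cdots=k_{n-1}=1$, the structure called optimal in \cite{lu}, there is no outside support and $\tau=0$. Condition (\ref{eq:C2}) then becomes
\[
(p-1)\nu_p+\big((1+\sqrt c)k+h_p-1\big)p\mu_p<1.
\]
With $c$ in place of $\sqrt c$, this is the bound in \cite[Theorem 7]{lu}.

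Now take $n=1$, a signal with $K$ nonzero blocks, and a prior with $g$ good and $\beta$ bad blocks. Then $p=\overline d=d$, $k=K-g$ and $h_p=g+\beta$, and the condition reads
\[
(d-1)\nu_d+(2K-g+\beta-1)d\mu_d<1.
\]
This is the condition of \cite{eldar} when $g=\beta=0$, and that of \cite{herzet13} when $d=1$.

\section{Proofs of Theorems}

\subsection{Proof of \textbf{Theorem \ref{t1}}}

\begin{IEEEproof}
Put $\bz=\bA\He\bA\bu$. Since $(\bA^\dagger)\He\bA\He\bA=\bA$,
\[
\bA\He\br=\bz+\bA\He\bC\bv,\qquad
\bB\He\br=(\bA^\dagger\bB)\He\bz+\bB\He\bC\bv.
\]
By (\ref{eq:rho}), the left side of (\ref{eq:goal}) minus the right side is at least
\[
(1-\rho)\|\bz\|_{2,\infty}-(a+b)\|\bv\|_{2,\infty},
\]
which is positive by (\ref{eq:C1}).
\end{IEEEproof}

\subsection{Proof of \textbf{Theorem \ref{t2}}}

\begin{IEEEproof}
Since $(\bP\bD_T)\He\bP\bD_S=\bD_T\He\bP\bD_S$, \textbf{Lemma \ref{lem}} applies to products of the matrices in Table \ref{tab}.

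(a) Apply (\ref{eq:up}) with $S$ a single group and $\bU=\mathbf I$. With $w=q$, summing over the blocks of $\bC$ gives $a\le\overline a$, $e\le\overline e$ and $b\le\overline b$. With $w=p$, summing over the blocks of $\bA$ gives $\|\bA\He\bB_{[j]}\|_{2,1}\le ck\eta_p$ for every $j$.

Summing (\ref{eq:low}) over the $k$ blocks of $\bA$ gives
\[
\|\bA\He\bA\bU\|_{2,1}\ge\delta\|\bU\|_{2,1}\quad\text{for every }\bU.
\]
An eigenvector in place of $\bU$ shows that $\sigma\ge\delta$. The choice $\bU=\bA^\dagger\bB_{[j]}$, for which $\bA\He\bA\bU=\bA\He\bB_{[j]}$, shows that $\delta\rho\le ck\eta_p$. By (\ref{eq:P2}) we have $\delta>ck\eta_p\ge0$, so $\rho<1$ and
\[
(1-\rho)\sigma\ge\delta-ck\eta_p>\big(\sqrt{a+e}+b\big)\tau.
\]

(b) Scale so that $\|\bu\|_{2,\infty}=1$, and choose $j$ with $\|\bu_{[j]}\|=1$. Then $\|\bu\|_{2,1}\le k$ and $\eta_q\|\bv\|_{2,1}\le\omega\tau$. Apply \textbf{Lemma \ref{lem}} to $\bA\bu$ with $w=p$, and to $\bC\bv$ with $w=q$:
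\begin{align*}
\|\bA_{[j]}\He\br\|&\ge\delta-\sqrt{\lceil p/q\rceil}\,\omega\tau,\\
\|\bB\He\br\|_{2,\infty}&\le\sqrt c\,k\eta_p+\sqrt{\lceil\overline d/q\rceil}\,\omega\tau.
\end{align*}
Thus (\ref{eq:C2}) implies (\ref{eq:goal}). If $\omega\le1$, then $\sqrt{\lceil p/q\rceil}\,\omega\le\sqrt{\overline a}$, and (\ref{eq:P2}) implies (\ref{eq:C2}) term by term.
\end{IEEEproof}

\subsection{Proof of \textbf{Theorem \ref{t3}}}

\begin{IEEEproof}
Every step is correct by \textbf{Theorems \ref{t1}} and \textbf{\ref{t2}}. Within a call, a correct candidate stays correct until it is visited, because in the meantime blocks are selected only inside its siblings. Hence each call visits exactly its correct candidates. By induction on the mode, every nonzero unit block outside $\Omega$ is reached and selected, and no zero block is selected. The final fit is therefore on ${\rm supp}(\bx)\cup\Omega$, where $\bx$ is the unique solution.
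\end{IEEEproof}

\section{Numerical Examples}\label{sec:ex}

Both examples are exact. They have $n=2$, $d=q=1$ and no PSI, and all denominators are positive. In each, the algorithm reaches the failing step from its usual initialization.

\begin{example}[$\kappa$ cannot be replaced by $\sigma$]\label{ex1}
Let $(N_1,N_2)=(2,4)$ and $(k_1,k_2)=(2,3)$. Let $\boldsymbol\Gamma$ be the symmetric $8\times8$ matrix with unit diagonal whose only nonzero entries above the diagonal are
\[
\Gamma_{12}=\Gamma_{13}=-\tfrac12,\qquad \Gamma_{45}=\Gamma_{46}=\Gamma_{47}=\tfrac12.
\]
Its eigenvalues are $1$, $1\pm\sqrt2/2$ and $1\pm\sqrt3/2$. So $\bD=\boldsymbol\Gamma^{1/2}$ is invertible and has unit-norm columns. Take
\begin{align*}
\bx&=(16,12,12,0\mid 3,3,3,0)^{\rm T},\quad\text{so that}\\
\bD\He\by&=(4,4,4,\tfrac92\mid 3,3,3,0)^{\rm T}.
\end{align*}
HiBOMP-P enters the first parent and picks column $4$, which is wrong. It selects only six columns in all, so it does not recover $\bx$.

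At the failing step, $\bA=\bD_{\{1,2,3\}}$, $\bB=\bD_{\{4\}}$ and $\bC=\bD_{\{5,6,7\}}$. Hence $\rho=a=e=0$, $b=3/2$ and $\tau=3/16$, and
\[
\kappa=\tfrac14<b\tau=\tfrac9{32}<\sigma=1-\tfrac{\sqrt2}{2}.
\]
Thus (\ref{eq:P1}) holds, with $G_*+G_\circ\approx0.96$.

At every other step, $\bB$ is empty or is column $8$, which is orthogonal to all other columns, so $\rho=b=0$. Columns $1$--$3$ stay orthogonal to columns $4$--$8$ after each projection, so $a=e=0$. Also $\sigma>0$, since $\bD$ is invertible. Hence (\ref{eq:P1}) holds throughout the run. This refutes \cite[Theorem 1]{lu} and the first assertion of \cite[Theorem 3]{lu}.

For an example with $M<N$, add one row and a third parent on which $\bx$ vanishes, with all four columns equal to the new coordinate vector.
\end{example}

\begin{example}[$a$ cannot be replaced by $\sqrt{a+e}$]\label{ex2}
Let $(N_1,N_2)=(91,2)$ and $(k_1,k_2)=(91,1)$. Take both columns of the first parent and the first column of every other parent, and give these $92$ unit vectors pairwise inner products $1/10$. Let each remaining column be orthogonal to all others. This Gram matrix is positive definite.

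Let $\bx$ equal $(-15,0)$ on the first parent and $(1,0)$ on every other one. Then $\bD\He\by$ equals $(-6,\,7.5)$ on the first parent and $(8.4,\,0)$ on the others. Since $6^2+7.5^2>8.4^2$, HiBOMP-P enters the first parent, where it picks the wrong column.

At this step $p=\overline d=k=1$, $e=\overline e=0$, and
\begin{gather*}
\kappa=\sigma=\delta=1,\qquad \rho=\eta_p=\tfrac1{10},\qquad \tau=\tfrac1{15},\\
a=b=\overline a=\overline b=\omega=9.
\end{gather*}
Both (\ref{eq:P1}) and (\ref{eq:P2}) read $9/10>12/15$, which is true.
\end{example}

The examples locate the errors in \cite{lu}. The proof of Theorem 1 there uses $\kappa\ge\sigma$, which fails in \textbf{Example \ref{ex1}}. It also bounds $\|\bA\He\bC\bv\|_{2,\infty}^2$ by $a\|\bv\|_{2,\infty}^2$ instead of $a^2\|\bv\|_{2,\infty}^2$, which fails in \textbf{Example \ref{ex2}}. The proof of Theorem 2 there uses $\rho_c((\bA\He\bA)^{-1})\le1/\sigma$. This also fails in \textbf{Example \ref{ex1}}, where the left side is at least $1/\kappa=4$. Our proof of \textbf{Theorem \ref{t2}(a)} shows that the conclusion of that theorem is unaffected.

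\section{Conclusions}

One estimate, obtained from the normal equations, gives every constant in the coherence analysis of HiBOMP-P. It proves the coherence theorem of \cite{lu} and also gives correct selection directly. The printed ERC can fail when there is support outside the current parent. It becomes valid when $\sigma$ is replaced by $\kappa$ and $\sqrt{a+e}$ by $a$.

\appendix[Proof of \textbf{Lemma \ref{lem}}]

\begin{IEEEproof}
We drop the subscript $w$. Applying $\bP$ subtracts a combination of the columns of $\bD_\Theta$. Hence $\bR=\sum_F\bD_F\bZ_F$, where $F$ runs over the groups $S_j$ and the $h$ groups of $\Theta$, and $\bZ_{S_j}=\bU_{[j]}$. Put $\zeta=\sum_F\|\bZ_F\|$.

Let $F$ be a group of $\Theta$, or a group $S_j$ that lies in one parent. By Gershgorin's theorem, the eigenvalues of $\bD_F\He\bD_F$ are at least $1-(w-1)\nu=\lambda-m$. Therefore
\begin{align}
\|\bD_F\He\bR\|&\ge(\lambda-m)\|\bZ_F\|-m(\zeta-\|\bZ_F\|)\nonumber\\
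&=\lambda\|\bZ_F\|-m\zeta.\label{eq:row}
\end{align}
For the $h$ groups of $\Theta$ the left side is zero. Summing over them gives $\lambda(\zeta-\|\bU\|_{2,1})\le hm\zeta$, and so
\[
m\zeta\le\eta\|\bU\|_{2,1}.
\]
Now (\ref{eq:row}) with $F=S_j$ gives (\ref{eq:low}). For (\ref{eq:up}), cut $T$ into $\lceil|T|/w\rceil$ disjoint $w$-groups $T'$. Each satisfies $\|\bD_{T'}\He\bR\|\le m\zeta$, and $\|\bD_T\He\bR\|^2\le\sum_{T'}\|\bD_{T'}\He\bR\|^2$.
\end{IEEEproof}

\end{document}
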